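# Day-Ahead Price Premia in Multi-Settlement Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large load-serving entity (LSE) can depress the day-ahead (DA) price by postponing purchases to the real-time (RT) market. Capponi, Iyengar, Yang and Bienstock (2025) conclude that, without virtual trading, the DA price stays below the expected RT price even when renewable suppliers bid strategically. We determine how far this conclusion holds. We use their model without virtual traders, with one DA purchase per delivery period and the flattest RT supply function equilibrium. We consider equilibria in which renewable commitments stay below capacity and demand almost surely differs from the DA purchase.

Suppose there are $N\ge2$ renewable suppliers and conventional supply is no more concave than $p^\beta$, where $0<\beta\le1$. When renewable capacities are slack, we find the exact supremum of the ratio of the DA price to the expected RT price. A DA discount is guaranteed if and only if $\beta(N-1)\ge2$, and the supremum is unbounded as $\beta\to0$. When capacities bind, no number of suppliers guarantees a discount. For every $N$ and every such supply curve with a positive minimum price, some market with independent, identically distributed capacities has an equilibrium with a DA premium. Over arbitrary capacities, the largest relative premium lies between $1/(\beta(N+1))$ and $(1+\beta)/(\beta N)$.

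**Keywords:** Electricity market, renewable energy, supply function equilibrium, forward premium, market power

## 1. Introduction

Wholesale electricity in the United States is traded twice. Buyers and sellers take positions in the DA market, and the RT market covers whatever demand remains at delivery. A persistent gap between the two prices is commonly read as evidence of market power. Its sign decides whether virtual traders should buy or sell a day ahead.

Capponi et al. (2025) study this gap in a game among a large LSE, strategic renewable suppliers and a nonstrategic conventional supplier. One of their main conclusions, their Proposition 6, is that without virtual traders the DA price is always below the expected RT price. The result places no condition on the number of renewable suppliers or on how quickly conventional costs rise.

A second force works against the LSE's incentive to underbid. A supplier that has sold more in the DA market has less reason to withhold in real time, so a DA purchase lowers the price of the LSE's remaining demand. We ask when this force prevails, and by how much.

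We keep their market rules, omit virtual traders, and let the LSE buy a single quantity for the delivery period. RT play follows their rule of selecting the flattest supply function equilibrium (SFE). Our results concern *regular* equilibria, in which commitments stay below capacity and demand almost surely differs from the DA purchase. Two parameters matter: the number $N$ of renewable suppliers, and a bound $-pC''/C'\le1-\beta$ on the concavity of the conventional supply function $C$.

We first consider slack renewable capacities. The ratio of the DA price to the expected RT price never exceeds an explicit constant $\Gamma(N,\beta)$, and we construct markets that come arbitrarily close to it. The constant equals one exactly when $\beta(N-1)\ge2$. With affine conventional supply, three renewable suppliers guarantee a discount and two do not. With $\beta=1/8$, seventeen are needed.

We then turn to the main scenario of Capponi et al., in which capacities are independent and identically distributed (i.i.d.) and are all reached during the period. Here a premium can occur for every $N$ and every conventional supply function in our class with a positive minimum price. Finally, for arbitrary and possibly unequal capacities, we determine the largest relative premium within a factor of three. It is of order $1/(\beta N)$.

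The upper bounds cover asymmetric equilibria and require no differentiability of DA offers. The constructions are checked against all unilateral deviations. Each exhibits one equilibrium of a market that may have others.

### 1.1 Literature Review

Our work belongs to the literature on strategic load in sequential markets. Borenstein et al. (2008) document the role of large buyers in the price gaps of the California market. You et al. (2019) derive a DA discount when loads are strategic and generators are not. Bansal et al. (2023) study strategic generators with one-parameter supply functions, and Koumpis et al. (2026) study underbidding by loads that own RT generation. Capponi et al. (2025) is the closest work and the source of our model.

A second stream explains forward premia. Allaz and Vila (1993) show that forward sales make spot competition more aggressive. The idea that buyers will pay for this effect appears in Powell (1993), Anderson and Hu (2008), and Ruddell et al. (2018), and we do not claim it. Ito and Reguant (2016) obtain a premium from seller power and limited arbitrage. Our contribution is the threshold at which the premium can overcome the buyer's own price impact, and its worst-case size. We know of no earlier results of this kind with general supply functions in both markets. Table 1 compares the closest papers.

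| Paper | Strategic buyer | General supply functions in both markets | DA premium | Worst-case size of premium |
|---|:-:|:-:|:-:|:-:|
| You et al. (2019) | ✓ | ✗ | ✗ | ✗ |
| Ruddell et al. (2018) | ✓ | ✗ | ✓ | ✗ |
| Capponi et al. (2025) | ✓ | ✓ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1: Related work on the gap between DA and RT prices.*

Our RT equilibrium is assembled from known parts. The differential equation is that of Klemperer and Meyer (1989). The least competitive solution, which ends at the Cournot outcome, is used by Green and Newbery (1992). The treatment of unequal capacities follows Holmberg (2007) and Capponi et al. Holmberg (2011) studies how forward sales shift such equilibria.

We describe the relevant market rules in §2 and the model in §3. We analyze the two markets in §4 and state the main results in §5. A closed-form example appears in §6, and §7 concludes. The proofs are in the appendices.

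## 2. Institutional Details

Three features of the market design drive the analysis. First, an LSE buys one DA quantity for each hour, while the RT market clears many times within the hour. A single RT offer curve therefore meets a range of demands. Second, renewable suppliers can offer their uncommitted capacity again shortly before delivery, when conditions are nearly known. Third, the operator can estimate the costs of conventional plants, so we treat their supply curve as fixed across the two markets.

## 3. Model

The participants are an LSE, a conventional supplier, and $N\ge2$ renewable suppliers with zero production cost. Write $\alpha=1/(N-1)$.

Demand $D(t)$ and renewable capacities $Q_i(t)$ are bounded, continuous, nonnegative random processes on the delivery period $[0,1]$. Their law is known at the DA stage, and their paths are known at the RT stage. Let $M=\max_tD(t)$ and $Q_i=\min_tQ_i(t)$. Let $D$ be the demand at a uniformly drawn time, so that expectations include an average over the period. In all our examples the processes are stationary, so expected prices are the same at every $t$.

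**Assumption A.** The conventional supply function $C$ is continuous and vanishes on $[0,p_c]$, where $p_c\ge0$. On $(p_c,\infty)$ it is twice continuously differentiable, with $C'>0$ and
$$-\frac{pC''(p)}{C'(p)}\le1-\beta$$
for a constant $\beta\in(0,1]$.

Assumption A is in force throughout. Put $h(p)=pC'(p)$ for $p>p_c$. The assumption says that $ph'\ge\beta h$. Integrating gives
$$h(u)\ge h(p)(u/p)^\beta\quad(u\ge p>p_c),\qquad C(p)\le h(p)/\beta. \tag{1}$$
The extremal case will be the concave supply function $C_\beta(p)=(p^\beta-1)^+$, for which $p_c=1$.

### 3.1 DA Market

The LSE bids a quantity $q\ge0$. Supplier $i$ offers a continuous nondecreasing function $S_i$ with $S_i(0)=0$. The DA price $p_f$ is the least solution of
$$\sum_iS_i(p_f)+C(p_f)=q.$$
The commitments are $s_i=S_i(p_f)$ and $y=C(p_f)$. With $\sigma=\sum_is_i$, we have $q=\sigma+y$.

Capponi et al. allow the DA purchase to vary within the period, although their DA analysis treats it as a scalar. We require it to be a scalar.

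### 3.2 RT Market

Residual demand is $d=D-q$, and supplier $i$ has residual capacity $k_i=Q_i-s_i$. If $d\le0$, nothing is traded, no refund is paid, and the RT price $p_s$ is zero.

If $d>0$, the conventional commitment stays in place. The conventional supplier therefore adds output only above $\hat p=\max\{p_f,p_c\}$, which is a continuous function of $y$. Write
$$\bar C(p)=(C(p)-y)^+,\qquad \bar h(p)=h(p)\mathbf 1\{p>\hat p\}.$$
Each renewable supplier submits one nondecreasing function $\bar S_i\le k_i$ for the period. The price $p_s$ is the least price at which total supply $T=\sum_i\bar S_i+\bar C$ covers $d$. As in Holmberg (2007), an offer may jump, in which case it is accepted in part. No jump occurs in our examples.

Let $\Pi_i$ be the RT revenue of supplier $i$, let $K=p_s\bar C(p_s)$ be that of the conventional supplier, and let $L=p_sd^+$ be the LSE's RT payment. When all $k_i$ are positive,
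$$L=\sum_i\Pi_i+K. \tag{2}$$
For outcomes in which a commitment reaches or exceeds capacity, we use only that $L\ge0$.

### 3.3 Participants' Decision Problems and Equilibrium Definition

**Definition 1 (SFE in the RT market).** A profile of RT offers is an SFE if each offer maximizes its owner's revenue, given the other offers, at every residual demand in $(0,M-q]$.

RT play follows the SFE constructed in §4.1. For each realization of demand and capacities, $p_s$, $\Pi_i$, $K$ and $L$ are then functions of $(s,y)$.

**Definition 2 (Equilibrium in the DA market).** A profile $(q,S_1,\dots,S_N)$ is an equilibrium if $q$ minimizes $p_fq+\mathbb E[L]$ and each $S_i$ maximizes $p_fs_i+\mathbb E[\Pi_i]$, given the other bids. It is *regular* if $\mathbb P(D=q)=0$ and all $k_i$ almost surely exceed some positive constant.

The first regularity condition rules out premia caused only by the convention that $p_s=0$ at a tie. The second is a uniform version of Assumption 1(ii) of Capponi et al.

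## 4. Equilibrium Analysis

We work backward from the RT market.

### 4.1 RT Market

Suppose all $k_i>0$ and $M>q$. Define
$$X(\ell)=\inf\{p>\hat p:\ h(p)\ge\ell\}.$$
This is the price at which a Cournot supplier sells $\ell$ against the conventional supplier. Let $\bar\ell$ be the least solution of
$$\sum_i\min\{k_i,\bar\ell\}+\bar C(X(\bar\ell))=M-q, \tag{3}$$
and put $\bar p=X(\bar\ell)$. The pair $(\bar\ell,\bar p)$ describes the Cournot outcome at peak demand.

Let $\ell_0$ be the smaller of $\bar\ell$ and the second largest $k_i$, and put $p_0=X(\ell_0)$. With $n(\ell)=\#\{i:k_i\ge\ell\}$, define $\bar S$ on $(0,p_0]$ by
$$\big(n(\bar S(p))-1\big)\,p\,\bar S'(p)=\bar S(p)-\bar h(p),\qquad \bar S(p_0)=\ell_0. \tag{4}$$
For $p>p_0$, set $\bar S(p)=\min\{h(p),\bar\ell\}$. If $M\le q$, set $\bar\ell=0$ and $\bar S=0$.

**Proposition 1 (RT market SFE).** *If all residual capacities are positive and $M>q$, the offers $\bar S_i=\min\{\bar S,k_i\}$ form an SFE.*

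A solution of the differential equation increases only while it lies above $\bar h$. Ending on the Cournot curve therefore implements the rule of Capponi et al., who select the flattest admissible solution.

**Lemma 1 (Effect of DA commitments).** *Fix a realization, and consider commitments that leave all residual capacities positive.*

*(i) Raising the commitments $s_i$ with $y$ fixed weakly lowers $\bar S$ at every price.*

*(ii) If $y'\le y$, then $K(s,y')-K(s,y)\le(y-y')\,p_s(s,y')$.*

*(iii) The price $p_s$ is continuous in $(s,y)$ wherever $D\ne q$.*

An equilibrium has *slack capacities* if all $k_i-\bar\ell$ almost surely exceed some positive constant. When capacities do not bind, the RT outcome depends on $s$ only through $\sigma$, and all renewable suppliers earn the same amount $\Pi$. To describe this dependence, set
$$m=\beta(N-1),\qquad \theta=\frac{N\beta}{1+N\beta},\qquad \varphi(r)=1+m\int_r^1v^{-m}\,dv,$$
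and define the bounded function
$$G(r)=\frac1N+\frac{N-1}{N}\,(1-\theta r)\,\frac{N\varphi(r)+1/\beta}{N\varphi(r)-1},\qquad 0<r\le1. \tag{5}$$

**Lemma 2 (Marginal value of a commitment).** *Fix a realization and $y$, and suppose capacities do not bind. Then $L$ and $\Pi$ are absolutely continuous in $\sigma$. For almost every $\sigma$ with $D>q$, and with $r=(p_s/\bar p)^\alpha$,*
$$0\le-\frac{\partial L}{\partial\sigma}\le N\,G(r)\,p_s,\qquad -N\frac{\partial\Pi}{\partial\sigma}\le\big(N-(N-1)\theta r\big)p_s .$$

### 4.2 DA Market

There are two ways to bring the DA price down to a given level. The LSE can buy less, or one supplier can sell more. Neither is profitable in equilibrium. We add these conditions and cancel the equilibrium revenues of the renewable suppliers using (2), an identity that Capponi et al. also use.

**Lemma 3 (Joint optimality condition).** *Consider a regular equilibrium with $q>0$. For small $\Delta>0$, let $(p',s',y')$ be the DA outcome when the LSE buys $q-\Delta$. Put $\Delta_\sigma=\sigma-\sigma'$ and $\Delta_y=y-y'$, and let $e_i$ be the $i$-th unit vector. Then $p'\to p_f$ as $\Delta\to0$, and*
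$$p'(N\Delta+\Delta_y)\le\mathbb E\Big[\sum_i\big(\Pi_i(s',y')-\Pi_i(s'+\Delta e_i,y')\big)+K(s',y')-K(s,y')+\Delta_y\,p_s(s,y')\Big]. \tag{6}$$

Every term on the right has the same conventional commitment $y'$, and no slope of a DA offer appears. This allows us to bound the DA price without characterizing the equilibria.

## 5. Impact of Renewable Suppliers on the Two Settlement Market

We begin with slack capacities. Define
$$\Gamma(N,\beta)=\sup_{0<r\le1}G(r).$$

**Proposition 2 (Sharp bound with slack capacities).** *Let $N\ge2$ and $\beta\in(0,1]$.*

*(i) If $\beta(N-1)\ge2$, then $\Gamma=1$. Otherwise $\Gamma>1$. In all cases $\Gamma\ge(1+1/\beta)/N$.*

*(ii) Under Assumption A, every regular equilibrium with slack capacities satisfies $p_f\le\Gamma\,\mathbb E[p_s]$. If $\beta(N-1)\ge2$, then $p_f<\mathbb E[p_s]$.*

*(iii) Let $C=C_\beta$ and $\gamma<\Gamma$. Some market with identical capacities has a regular symmetric equilibrium with slack capacities in which $p_f>\gamma\,\mathbb E[p_s]$. The ratio $q/\mathbb E[D]$ can be made arbitrarily large at the same time.*

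To see the intuition, suppose that $p_f<p_c$ and that offers are smooth. A supplier's extra DA sale displaces a rival's and leaves the RT market unchanged. Each supplier therefore maximizes DA revenue, and the first-order conditions add up to $q=(N-1)p_f\sum_iS_i'$. The LSE's marginal DA outlay is then $Np_f$. Its marginal RT saving is $p_s$ times one plus the elasticity with which $p_s$ responds to a uniform shift of residual demand. A premium arises when this elasticity, weighted by price, exceeds $N-1$ on average.

For $C_\beta$, the elasticity at a high peak is close to $1/\beta$, which would suggest the threshold $\beta(N-1)=1$. It is larger below the peak, and this moves the threshold to two.

Proposition 2 gives a condition under which the conclusion of Capponi et al. is valid. The next result shows that no such condition on $N$ and $\beta$ is available in the scenario of their Assumption 1.

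**Proposition 3 (A premium for any number of suppliers).** *Let $N\ge2$, and let $C$ satisfy Assumption A with $p_c>0$. There is a market with a regular symmetric equilibrium in which $p_f>\mathbb E[p_s]$. Its capacities are i.i.d., have a smooth density, and are independent of demand. Whenever its RT market opens, residual demand runs from zero to a level at which every renewable supplier is at capacity.*

With random capacities, one supplier is sometimes much larger than the others. It then sets the RT price while its rivals produce all they can, however many rivals there are. The LSE cannot tell in advance which supplier this will be, and so pays all of them a premium to commit.

**Proposition 4 (Largest premium with arbitrary capacities).** *Under Assumption A, every regular equilibrium satisfies*
$$p_f\le\Big(1+\frac{1+\beta}{\beta N}\Big)\mathbb E[p_s].$$
*Conversely, let $C=C_\beta$ and $0<b<1/(\beta(N+1))$. Some market with unequal deterministic capacities has a regular equilibrium with $p_f\ge(1+b)\,\mathbb E[p_s]$.*

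The two bounds on the premium differ by the factor $(1+\beta)(1+1/N)$. This is at most three, and it is close to one when $N$ is large and $\beta$ is small.

## 6. Numerical Evidence on the Impact of Renewable Suppliers

The following equilibrium can be checked by hand. There are two renewable suppliers with capacity 60 each, and $C(p)=(\sqrt p-1)^+$. Demand is constant over the period. It equals 40 with probability 0.98 and 51 with probability 0.02.

When $p_f\le1$, equation (3) shows that a residual demand $d>0$ clears at the price $\max\{1,(d+1)^2/4\}$. The RT payment $L(d)$ is therefore convex, with $L(7)=112$ and $L'(7)=44$.

Let each supplier offer $S_i(p)=50p$. For $q\le100$, the LSE's cost is
$$\frac{q^2}{100}+0.98\,L(40-q)+0.02\,L(51-q).$$
This function is convex, and its derivative at $q=44$ is $0.88-0.02\cdot44=0$. The minimum cost is 21.6, while any $q>100$ costs more than 100.

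Given $q=44$, a supplier can choose any DA price up to 0.88, and none of these choices changes its RT revenue. Its DA revenue $p(44-50p)$ is largest at $p=0.44$. We thus have an equilibrium with
$$p_f=0.44>0.32=\mathbb E[p_s],\qquad q=44>40.22=\mathbb E[D].$$
The LSE buys more than its expected demand and pays a premium of 37.5%.

The example also locates the gap in the proof of Proposition 6 of Capponi et al. That proof infers from the optimality of the LSE and of the renewable suppliers that conventional revenue rises with the DA price. The two optimality conditions concern different deviations: the LSE changes the total purchase, whereas a supplier leaves it fixed. Here a larger purchase raises the DA price and lowers conventional revenue.

Table 2 reports the sharp constant of Proposition 2.

| | $N=2$ | $N=3$ | $N=5$ | $N=9$ |
|---|:-:|:-:|:-:|:-:|
| $\beta=1$ | 1.14 | 1 | 1 | 1 |
| $\beta=1/2$ | 1.59 | 1.18 | 1 | 1 |
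| $\beta=1/4$ | 2.56 | 1.78 | 1.21 | 1 |
| $\beta=1/8$ | 4.54 | 3.07 | 1.92 | 1.22 |

*Table 2: Values of $\Gamma(N,\beta)$. Entries equal to 1 are exact. The others are rounded maxima of (5).*

## 7. Conclusion

Strategic renewable suppliers can reverse the price gap that a large LSE would otherwise create. Among regular equilibria with slack capacities, a discount is guaranteed exactly when $\beta(N-1)\ge2$, and the worst-case price ratio is $\Gamma(N,\beta)$. With arbitrary capacities, the worst-case premium is of order $1/(\beta N)$. At the prices of a premium equilibrium virtual purchases lose money, and the profitable trade is a virtual sale.

Our constructions use rare periods of high demand, and in them the conventional supplier sells only in real time. We have not determined the worst-case premium for i.i.d. capacities that bind. Our bounds also do not cover equilibria with renewable shortfalls, or DA purchases that vary within the period.

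# Appendix

## A. Solution of the ODE (4)

We solve (4) downward from $p_0$. Between consecutive capacity levels, $n\ge2$ is constant and the equation is linear.

If $p_0>\hat p$, the difference $g=\bar S-h$ vanishes at $p_0$ and satisfies $g'=g/((n-1)p)-h'$. Since $h'>0$, we have $g>0$ on $(\hat p,p_0)$. On $(0,\hat p]$ we have $\bar h=0$, so $\bar S$ stays positive. Hence $\bar S$ is strictly increasing on $(0,p_0]$ and consists of finitely many uniquely determined pieces.

Also $\bar S(0+)=0$. Otherwise, since $\bar h(0+)=0$, the derivative $\bar S'$ would exceed a positive multiple of $1/p$ near zero.

The extension beyond $p_0$ is nondecreasing. It can jump only if $p_0=\hat p$ and $\ell_0<\bar\ell$. In that case every supplier but the largest is already at capacity at $p_0$.

When capacities do not bind, $n=N$ and $p_0=\bar p$. The solution is then
$$\bar S(p)=\bar\ell\,(p/\bar p)^\alpha+\alpha\int_p^{\bar p}(p/u)^\alpha\,\bar h(u)\,\frac{du}{u},\qquad 0<p\le\bar p. \tag{7}$$

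## B. Proofs

### Proof of Proposition 1

Fix $d\in(0,M-q]$. By (3), $p_s\le\bar p$. Any deviation gives supplier $i$ a point on its residual demand curve $d-T(p)+\bar S_i(p)$. Revenue along this curve has derivative $d-T(p)+g_i(p)$, where
$$g_i=\bar S_i-\bar h-p\sum_{j\ne i}\bar S_j'.$$

For $p<p_0$, equation (4) gives $g_i=0$ if $i$ is below capacity and $g_i\le0$ otherwise. For $p>p_0$, we have $g_i\le0$ because $\bar S_i\le h$. If $p_0<p<\bar p$ and $i$ is below capacity, then all its rivals are at capacity and $\bar S_i=h$, so $g_i=0$.

Above $p_s$, revenue thus has nonpositive derivative and can only jump downward. No higher price is profitable.

If $i$ sells $k_i$ at $p_s$, no lower price is profitable either. Otherwise $g_i=0$ below $p_s$, and no rival's offer jumps on $(0,p_s]$. Revenue has derivative $d-T\ge0$ there, so again no lower price is profitable. ∎

### Proof of Lemma 1

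(i) Use tildes for the larger commitments. We may assume $M>\tilde q$. The right side of (3) falls by $\tilde\sigma-\sigma$, and the left side falls by at most this amount. Hence $\bar\ell$, $\ell_0$ and $p_0$ weakly fall.

By Appendix A, $\bar S\ge\min\{h,\bar\ell\}$ above $\hat p$. Together with $\bar S(p_0)=\ell_0\ge\tilde\ell_0$, this gives $\tilde S\le\bar S$ on $[\tilde p_0,\infty)$.

Suppose the inequality fails at a lower price. Then $\tilde S>\bar S$ on an interval at whose right endpoint the two functions take a common value $\ell$. Just to the left of this endpoint, the counts in (4) are $\tilde n(\ell)\le n(\ell)$. Since $\tilde S>\bar S\ge\bar h$ there, (4) gives $\tilde S'\ge\bar S'$. A positive nondecreasing difference cannot vanish at the right endpoint, which is a contradiction.

(ii) Let $p=p_s(s,y')$, and let $\hat p$ correspond to $y$. If $p\le\hat p$, then $K(s,y')\le p(y-y')$ and the claim follows.

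Suppose $p>\hat p$. Equation (3) can be written as
$$\sum_i\min\{k_i,\ell\}+C(X(\ell))=M-\sigma.$$
Passing from $y'$ to $y$ replaces $X$ by $\max\{X,\hat p\}$. The peak price under $y'$ exceeds $\hat p$, so the least solution is unchanged. Hence $\bar S$ is unchanged above $\hat p$, and so is total output at each such price. The market still clears at $p$, and the claim holds with equality.

(iii) If $D<q$, the price is locally zero. Suppose $D>q$. The quantities $\hat p$, $\ell_0$, $p_0$ and $\min\{\bar\ell,\max_ik_i\}$ are continuous in $(s,y)$.

Below $p_0$, the function $Z=\sum_i\min\{\bar S,k_i\}-\bar S$ satisfies $pZ'=\bar S-\bar h$, and $\bar S$ is a Lipschitz function of $(Z,k)$. By Grönwall's inequality, $T(p)$ is continuous in $(s,y)$ at every $p\ne\hat p$. Since $T$ is strictly increasing, the clearing price is continuous. ∎

### Proof of Lemma 2

Write a dot for the derivative in $\sigma$. By (3), $-N\dot{\bar\ell}=1$ when $\bar p=\hat p$. When $\bar p>\hat p$, we have $\bar\ell=h(\bar p)$ and
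$$-N\dot{\bar\ell}=\frac{Nh'(\bar p)}{Nh'(\bar p)+C'(\bar p)}\in[\theta,1],$$
because $h'\ge\beta C'$.

Differentiate (7) at a fixed price. The terms containing $\dot{\bar p}$ vanish in the first case and cancel in the second. Thus
$$-N\,\frac{\partial\bar S}{\partial\sigma}(p_s)=\delta,\qquad\text{where }\delta:=-N\dot{\bar\ell}\,r\in[\theta r,1].$$
From (4),
$$pT'=\frac{N\bar S-\bar h}{N-1}=\bar S+p\bar S'>0 .$$
Hence $p_s$ is locally Lipschitz in $\sigma$ while $D>q$. Differentiating $T(p_s)=D-\sigma-y$ gives $T'\dot p_s=-(1-\delta)$. At almost every $\sigma$ with $p_s=\hat p$ we have $\dot p_s=0$ and therefore $\delta=1$, so the identity also holds at the kink, with the left derivative.

Since $L=p_sd$ and $\Pi=p_s\bar S(p_s)$, we obtain
$$-\dot L=p_s\Big[1+(N-1)(1-\delta)\frac{N\bar S+\bar C}{N\bar S-\bar h}\Big],\qquad -N\dot\Pi=p_s\big[N-(N-1)\delta\big]. \tag{8}$$
The bound for $\Pi$ follows from $\delta\ge\theta r$.

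If $p_s\le\hat p$, the fraction in (8) equals one, which is less than the last fraction in (5). If $p_s>\hat p$, insert (1) into (7) and substitute $v=(p_s/u)^\alpha$. This gives
$$\frac{\bar S(p_s)}{h(p_s)}\ge r^{1-m}+\int_r^1v^{-m}\,dv=\varphi(r). \tag{9}$$
Also $\bar C\le h/\beta$. The fraction in (8) is therefore at most $(N\varphi+1/\beta)/(N\varphi-1)$. In both cases $0\le-\dot L\le NG(r)p_s$.

Finally, $L$ and $\Pi$ tend to zero as $d\downarrow0$ and vanish for $d\le0$. Their derivatives are bounded, so they are absolutely continuous throughout. ∎

### Proof of Lemma 3

Total DA supply is below $q$ at every price below $p_f$. Hence $p'\to p_f$. The LSE's optimality gives
$$p_fq+\mathbb E L(s,y)\le p'(q-\Delta)+\mathbb EL(s',y').$$
Supplier $i$ can offer the linear function through the origin and $(p',s_i'+\Delta)$. The market then clears $q$ at the price $p'$, so
$$p'(s_i'+\Delta)+\mathbb E\Pi_i(s'+\Delta e_i,y')\le p_fs_i+\mathbb E\Pi_i(s,y).$$
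For small $\Delta$, regularity keeps all residual capacities positive. Add these $N+1$ inequalities and use (2):
$$Np'\Delta+p_fy-p'y'\le\mathbb E\Big[\sum_i\big(\Pi_i(s',y')-\Pi_i(s'+\Delta e_i,y')\big)+K(s',y')-K(s,y)\Big].$$
We have $p_fy-p'y'\ge p'\Delta_y$. Lemma 1(ii) now yields (6). ∎

### Proof of Proposition 2

(i) By (5), $G(1)=(1+1/\beta)/N$. Moreover, $G(r)-1$ has the sign of
$$1+1/\beta-\theta r\big(N\varphi(r)+1/\beta\big).$$
If $m<2$, then $r\varphi(r)\to0$ as $r\to0$. The sign is positive for small $r$, so $\Gamma>1$.

If $m\ge2$, the identity in (9) gives $r\varphi(r)\ge r^{2-m}\ge1$. The inequality $N\theta\ge1+1/\beta$ is equivalent to $(m+\beta)(m-1)\ge1+\beta$, which holds. Hence $G(r)<1$ for every $r\in(0,1]$. Since $G(r)\to1$ as $r\to0$, we get $\Gamma=1$.

(ii) If $q=0$, then $p_f=0$, and regularity gives $\mathbb E[p_s]>0$. Suppose $q>0$.

By (3), $\bar\ell$ is Lipschitz in the commitments, uniformly over realizations. Capacities therefore remain slack at all points in (6) when $\Delta$ is small. Since $\sigma'+\Delta=\sigma+\Delta_y$, the right side of (6) equals
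$$\mathbb E\big[L(\sigma',y')-L(\sigma,y')\big]+N\,\mathbb E\big[\Pi(\sigma,y')-\Pi(\sigma+\Delta_y,y')\big]+\Delta_y\,\mathbb E\,p_s(\sigma,y').$$
Apply Lemma 2 to the two differences. RT prices are uniformly bounded near the equilibrium, and $\mathbb P(D=q)=0$. By Lemma 1(iii) and dominated convergence, the expression is at most
$$N\Delta_\sigma\,\mathbb E[p_sG(r)]+\Delta_y\,\mathbb E\big[p_s\big(N+1-(N-1)\theta r\big)\big]+o(\Delta).$$
Here the integrands are evaluated at the equilibrium and are zero when $D<q$.

The left side of (6) is $p'(N\Delta_\sigma+(N+1)\Delta_y)$. Letting $\Delta\to0$ gives
$$p_f\le\max\Big\{\mathbb E[p_sG(r)],\ \mathbb E\Big[p_s\Big(1-\frac{N-1}{N+1}\theta r\Big)\Big]\Big\}\le\Gamma\,\mathbb E[p_s].$$
As $p_f>0$, the RT price is positive with positive probability. If $m\ge2$, both terms in the maximum are then strictly below $\mathbb E[p_s]$.

(iii) We construct the market in three steps.

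**Step 1: Demand.** Fix $r\in(0,1)$ with $G(r)>\gamma$. Take $P$ so large that $x=Pr^{N-1}>1$, and put
$$M=Nh(P)+C(P),\qquad H=N\varphi(r)h(x)+C(x).$$
Give every supplier capacity $2M$. For $C_\beta$, (9) holds with equality. With no commitments and peak demand $M$, demand $H$ therefore clears at the price $x$.

Let $L_H(q)$ and $p_H(q)$ be the payment and price at this demand and peak when $\sigma=q$ and $y=0$. Both are continuously differentiable near zero. In (8) at $q=0$ we have $\delta=\theta r$ and $\bar C=(1-x^{-\beta})h/\beta$. Thus
$$\frac{-L_H'(0)}{Np_H(0)}\to G(r)\quad\text{as }P\to\infty. \tag{10}$$
Fix $P$ so that this ratio exceeds $\gamma$.

Choose a continuous path of period one with range $[0,M]$. Let it equal $H$ outside a set of measure $\tau$, on which it is piecewise linear with nonzero slope. With probability $\pi$, demand follows this path with a uniform random phase. Otherwise demand is zero.

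When $y=0$ and $q\le M$, the expected RT payment is $\pi\Lambda(q)$, where $\Lambda=(1-\tau)L_H+\tau\Lambda_1$. Extend these functions by zero for $q>M$. By Lemma 2, $L_H$ and $\Lambda_1$ are nonincreasing and Lipschitz with constant $B=N\Gamma P$.

**Step 2: Bids.** Let each supplier offer
$$S(p)=\frac{\varepsilon}{N}\,(p/\pi)^\alpha.$$
As long as it is at most one, the DA price is $\pi(q/\varepsilon)^{N-1}$. Let $q^*$ be a global minimizer on $[0,\infty)$ of
$$f(q)=q^N/\varepsilon^{N-1}+\Lambda(q).$$
It does not depend on $\pi$, and it is positive because $L_H'(0)<0$. From $f(q^*)\le f(0)$ we get $(q^*/\varepsilon)^{N-1}\le B$, so $q^*\to0$ as $\varepsilon\to0$.

For small $\varepsilon$, optimality of $q^*$ gives
$$\big|Np_f/\pi+(1-\tau)L_H'(q^*)\big|\le\tau B .$$
We also have
$$\big|\mathbb E[p_s]/\pi-(1-\tau)p_H(q^*)\big|\le\tau P.$$
Hence $p_f/\mathbb E[p_s]$ tends to the ratio in (10) as $\varepsilon,\tau\to0$. Fix $\varepsilon$ and $\tau$ so that it exceeds $\gamma$ and $q^*<H$.

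**Step 3: Deviations.** A purchase $q$ that clears at a price at most one costs the LSE at least $\pi f(q)$, with equality at $q^*$. Any larger purchase costs more than $\varepsilon\pi^{-\alpha}$, which exceeds $\pi f(0)$ for small $\pi$. Thus $q^*$ is optimal.

A supplier can induce only prices with $(N-1)S(p)\le q^*$. Such prices are at most $(1+\alpha)^{1/\alpha}p_f<3p_f$, which is below one for small $\pi$. Every deviation therefore leaves $y=0$ and $\sigma=q^*$, so RT revenue is unchanged. DA revenue $p(q^*-(N-1)S(p))$ has derivative $q^*-NS(p)$ and is maximized at $p_f$.

The equilibrium is regular and has slack capacities. Finally, $q^*/\mathbb E[D]\to\infty$ as $\pi\to0$. ∎

### Proof of Proposition 3

**Step 1: The market.** Take $y=0$ in the definition of $X$. Choose
$$a>h(p_c+)+1,\qquad H>1+N(a+1)+C(X(a+1)),\qquad M>1+N(H+3)+C(X(H+3)).$$
Fix smooth densities $g_0$, $g_1$, $f_0$, $f_1$ on the real line. They are supported in $[a,a+1]$, $[H+2,H+3]$, $[H,H+1]$ and $[0,M]$ respectively, and $f_1>0$ on $(0,M)$.

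Capacities are constant in time and i.i.d. with density $(1-\varepsilon)g_0+\varepsilon g_1$. Call a supplier *large* if its capacity is drawn from $g_1$, and *small* otherwise.

With probability $1-\pi$, demand is zero. With probability $\pi$, which we call *stress*, it runs up and down the quantile function of $(1-\varepsilon^2)f_0+\varepsilon^2f_1$ at constant speed, with a uniform random phase. Under stress, $D$ has this density and every path covers $[0,M]$. For $q\le1$, all capacities are then reached at the peak.

**Step 2: Marginal values.** Condition on stress, with $y=0$ and $q\le1$. Let $A(u,v)$ be a supplier's expected RT revenue when it commits $u$ and each rival commits $v$. When all suppliers commit $v$, let $\Lambda(v)$, $J(v)$ and $R(v)$ be the expectations of $L$, $K$ and $p_s$.

Because all capacities are reached, the RT outcome is a bounded measurable function of $(k,d)$ alone. Commitments only translate the smooth density of $(k,d)$. Hence $A$, $\Lambda$, $J$ and $R$ are smooth. They are polynomials in $\varepsilon$ whose coefficients are smooth functions of the commitments.

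With partial derivatives evaluated at $(v,v)$, define
$$\mu=-A_u+\alpha A_v,\qquad\lambda=-\Lambda'/N,\qquad P=\frac{\lambda+(N-1)\mu}{N}.$$
Identity (2) reads $\Lambda(v)=NA(v,v)+J(v)$. Therefore
$$P=-A_u-J'/N^2. \tag{11}$$

Apart from mixture components of total weight $O(\varepsilon^2)$, demand is drawn from $f_0$ and at most one supplier is large. By the choice of $H$, all small suppliers are then at capacity, and a large supplier is not. There are two cases.

- If no supplier is large, the price solves $C(p_s)=D-\sum_jQ_j$ and does not depend on commitments.
- If supplier $i$ is large, the price solves $h(p_s)+C(p_s)=D-\sum_{j\ne i}Q_j-s_i$. Thus $\partial p_s/\partial s_i=-1/(h'+C')$ and $\partial K/\partial s_i=-(h+C)/(h'+C')$.

A small supplier earns $p_s(Q_j-s_j)$, and a large one earns $p_sh(p_s)$. In both cases, a supplier's revenue has derivative $-p_s$ in its own commitment and is nonincreasing in the commitments of its rivals.

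Let $\kappa>0$ be the mean of $(h+C)/(h'+C')$ in the second case, which has weight $N\varepsilon+O(\varepsilon^2)$. At zero commitments,
$$-A_u=R+O(\varepsilon^2),\qquad -J'=N\kappa\varepsilon+O(\varepsilon^2),\qquad -O(\varepsilon)\le A_v\le O(\varepsilon^2).$$
By (11), $P(0)=R(0)+\kappa\varepsilon/N+O(\varepsilon^2)$. Also, $R(0)$ has a positive limit as $\varepsilon\to0$. We can therefore fix $\varepsilon$ so that
$$P(0)>R(0)\qquad\text{and}\qquad P(0)>\mu(0)>0 .$$

**Step 3: Bids.** Take a small $s>0$ and put $c=P(s)-\mu(s)$. Then $c$ is bounded away from zero as $s\to0$, and $\lambda(s)=\mu(s)+Nc$.

Let each supplier offer the quantity $sw$ at the price $\pi(\mu(s)+cw^{N-1})$, for $w\ge0$, and nothing at lower prices. Let the LSE buy $Ns$, so that $w=1$. Once $s$ is fixed, take $\pi$ so small that every purchase up to one clears below $p_c$. For small $s$,
$$p_f=\pi P(s)>\pi R(s)=\mathbb E[p_s].$$

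**Step 4: Deviations.** A deviating supplier leaves each rival a quantity $sw$ with $0\le w\le1+\alpha$. It sells $u=s(N-(N-1)w)$. Its payoff divided by $\pi$ is at most
$$V(w)=(\mu(s)+cw^{N-1})\,u+A(u,sw),$$
with equality at $w=1$. Smoothness of $A$ gives, uniformly in $w$,
$$V'(w)=s(N-1)(1-w)\big[Ncw^{N-2}+O(s)\big].$$
For small $s$, this is negative when $w>1$. For $w<1$, the average of $v^{N-2}$ over $[w,1]$ with weight $1-v$ is at least its value for $w=0$, which is a positive constant. Integrating $V'$ over $[w,1]$ shows that $V(w)<V(1)$ for small $s$.

If the LSE buys $Nsw\le1$, its cost divided by $\pi$ is $Nsw(\mu(s)+cw^{N-1})+\Lambda(sw)$. The derivative in $w$ is
$$Ns\big[Nc(w^{N-1}-1)+O(s|w-1|)\big].$$
For small $s$ this has the sign of $w-1$, because $|w^{N-1}-1|\ge|w-1|$. A purchase above one costs at least $\pi c(Ns)^{1-N}$. For small $s$ this exceeds the equilibrium cost, which is at most $\pi\Lambda(0)$.

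The bids therefore form an equilibrium. It is regular because $Ns<1<a$ and $D$ has no atom except at zero. ∎

### Proof of Proposition 4

**Upper bound.** The case $q=0$ is trivial. Otherwise we estimate the terms of (6) for each realization. Write $x=p_s(s',y')$.

First,
$$\Pi_i(s',y')-\Pi_i(s'+\Delta e_i,y')\le x\Delta. \tag{12}$$
Let $z$ be the RT sale of supplier $i$ under $(s',y')$. If $z\le\Delta$, (12) is immediate. Otherwise, raising its commitment by $\Delta$ lowers residual demand and its residual capacity by $\Delta$. By Lemma 1(i), its rivals offer weakly less at every price. It can therefore still sell $z-\Delta$ at a price of at least $x$. Its equilibrium offer does at least as well, by Proposition 1. This proves (12).

Second,
$$K(s',y')-K(s,y')\le(1+1/\beta)\,x\,\Delta_\sigma. \tag{13}$$
We may assume that conventional RT output falls in passing from $s'$ to $s$. If the RT market closes, this output was at most $\Delta_\sigma$. If it stays open, the price falls, so by Lemma 1(i) no renewable supplier sells more in real time. Residual demand falls by $\Delta_\sigma$, so conventional output again falls by at most $\Delta_\sigma$.

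By (1), the derivative of conventional revenue with respect to output is $p+\bar C/C'\le(1+1/\beta)p$. On the relevant range $p\le x$, which proves (13).

Insert (12) and (13) into (6), and use Lemma 1(iii) and dominated convergence:
$$p'(N\Delta+\Delta_y)\le\big(N\Delta+\Delta_y+(1+1/\beta)\Delta_\sigma\big)\big(\mathbb E[p_s]+o(1)\big).$$
Since $\Delta_\sigma\le\Delta$, the bound follows as $\Delta\to0$.

**Lower bound.** Choose $\rho>1$ with $b(2+(N-1)\rho)<1/\beta$. Demand equals a large constant $M$ with probability $\pi$ and is zero otherwise. Supplier 1 has capacity $M$, and every other supplier has capacity $M^{2/3}$.

For $y=0$ and $q\le M^{2/3}/2$, all suppliers but the first are at capacity when demand is $M$. The price then solves
$$(1+\beta)p_s^\beta=M+1-(N-1)M^{2/3}-s_1.$$
Let $x$ be its value at $s_1=0$, and measure expected payoffs in units of $\pi x$. Differentiation shows that supplier $i$ has RT revenue $-s_i$ and the LSE has RT payment $-q-s_1/\beta$. These expressions are exact up to additive constants and error terms whose gradients in $s$ are $O(M^{-1/3})$.

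Write the DA price as $\pi x(1+bw)$. All offers vanish for $w\le0$. For a large constant $B$, independent of $M$, and for $j\ge2$, let
$$s_1(w)=\begin{cases}w,&0\le w\le1,\\1+2\rho(w-1),&w\ge1,\end{cases}\qquad s_j(w)=\begin{cases}\rho\min\{Bw,1\},&0\le w\le1,\\\rho+B(w-1),&w\ge1.\end{cases}$$
The LSE buys $1+(N-1)\rho$, so that $w=1$. Once $M$ is fixed, take $\pi$ so small that all purchases up to $M^{2/3}/2$ clear below one.

Ignore the constants and error terms for the moment. A supplier earns $bw$ times its DA quantity, and the LSE gains $s_1/\beta-bwq$. At $w=1$ all these payoffs are at least $b$. Deviations fall into three ranges.

- For $w\le1/B$, every payoff is at most $O(1/B)$.
- For $1/B\le w\le1$, supplier 1 earns $bw$. Supplier $j$ earns $bw(\rho+1-w)\le b\rho-b(\rho-1)(1-w)$. The LSE's gain has slope at least $1/\beta-b(2+(N-1)\rho)>0$.
- For $w\ge1$, a supplier sells at most $3-2w$ times its equilibrium quantity. It thus earns at most $w(3-2w)\le2-w$ times its equilibrium payoff. The LSE's gain has slope at most $2\rho/\beta-bB<0$.

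For large $B$, every deviation therefore loses at least a fixed positive multiple of $|w-1|$. The error terms change by $O(M^{-1/3}|w-1|)$, so for large $M$ these deviations remain unprofitable. A purchase above $M^{2/3}/2$ costs the LSE at least a constant times $M^{4/3}$, while its equilibrium cost is $O(M)$.

The bids form a regular equilibrium. Since $\mathbb E[p_s]\le\pi x$, it satisfies $p_f\ge(1+b)\,\mathbb E[p_s]$. ∎
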